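# The Computational Price of Log Loss in Online Learning of Single Topic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a polynomial-time learner can predict a stream of documents from a single topic model when it is scored by log loss. There are $d$ words, a fixed number $K$ of arbitrary topics, and a fixed number $L$ of words per document. An adaptive adversary chooses the topic of each document. With unlimited computation, the $n$-step regret against the maximum likelihood model in hindsight is $\tilde O(d)$. We give a polynomial-time algorithm with regret $\tilde O(\min\{\sqrt{dn},\,d^{L/2}\})$, with no assumption on rank, separation or topic frequencies. We also show that the exponent $L/2$ is optimal unless planted noisy XOR is easy, even for i.i.d. topics. For three-word documents and seven topics, the best efficient regret thus scales as $d^{3/2}$ instead of $d$. The gap depends on the loss: in total variation, the minimax rate is attained in polynomial time.

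## 1 Introduction

The single topic model is a standard example of a latent variable model that can be learned with global guarantees. Each document has one hidden topic, its words are independent given that topic, and a tensor decomposition recovers well-conditioned topics from three words per document [3, 4]. In applications, documents often arrive one at a time, topics rise and fall in popularity, and a model is judged by the probability it assigns to the next document.

Online EM [9] optimizes this predictive likelihood but can stall at a local optimum. Yu et al. [27] proposed `SpectralLeader` as an alternative with a regret guarantee under arbitrary changes in the topic prior. Their guarantee is for the squared Frobenius loss of the moment tensor. In their experiments on real text, the spectral method has the smaller recovery error, yet tuned EM sometimes has the better likelihood. It is natural to ask whether any efficient algorithm can match the likelihood of the best model at the optimal statistical rate.

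We show that the answer is yes for two-word documents and, under a standard hardness hypothesis, no for longer ones. We keep the setting of [27], with fixed topics that arrive in an arbitrary order, and replace the loss by log loss. The table gives the resulting rates for $n\ge d$, up to logarithmic factors.

| Criterion | Unlimited computation | Polynomial time |
|---|---|---|
| Total variation error, i.i.d. documents | $\sqrt{d/n}$ | $\sqrt{d/n}$ |
| Log-loss regret | $d$ | $\min\{\sqrt{dn},\,d^{L/2}\}$ |

We have four main results. First, a spectral estimator with one correction step is optimal in total variation for every topic matrix (Theorem 1). Second, a semidefinite program estimates the model with squared Hellinger error $\tilde O(d^{L/2}/n)$, however small its probabilities are (Theorem 2). Third, both estimators become online learners against adaptive topic sequences at a polylogarithmic cost, which gives the regret in the table (Theorem 3). These results are unconditional.

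Fourth, we prove lower bounds for $L\ge3$ and $K\ge 2^{L-1}+L$. A reduction from planted noisy XOR shows that efficient regret is at least of order $\min\{\sqrt n,d^{L/2-\epsilon}\}$ (Theorem 4). This matches the upper bound for $n\ge d^L$. For shorter horizons, our matching bound is only against low-degree tests (Theorem 5).

## 2 Related Work

Guarantees for the spectral method [3, 4] depend on the smallest topic weight and the smallest singular value of the topic matrix. Rank conditions are removed in [14, 24, 25], which recover the mixing measure from documents of $2K-1$ words. For two words, low-rank distributions can be learned efficiently in $\ell_1$ from nearly linearly many samples [12, 20, 21]. An optimal $\ell_1$ rate only yields a Kullback–Leibler (KL) error of order $n^{-1/2}$, while ignoring the latent structure yields $d^L/n$. We know of no earlier efficient estimator with KL rate $\tilde O(d^{L/2}/n)$ for all topic matrices, even for $L=2$.

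Maximizing the likelihood of a topic model on worst-case data is NP-hard [5]. This does not constrain a learner whose data come from the model and who may predict with any distribution. Lower bounds for such improper learners are usually derived from random constraint satisfaction [13], and the threshold $d^{L/2}$ is familiar from XOR refutation [2] and tensor completion [7]. The obstacle in topic models is that words are exchangeable, so pairs of words expose the span of the topics. Our construction masks the pairs. In contrast, bounded Gaussian location mixtures with a fixed number of components admit the sharp Hellinger rate in polynomial time [16].

Our algorithms borrow several tools. Normalization by word frequencies appears in [20, 21], and tangent-space corrections are used to debias matrix completion [11]. The certificate for tensors of odd order comes from [2, 7, 19]. Turning an identifiability proof into a semidefinite program follows [18, 23]. The online part uses fixed share [17] and the exchange argument for barycentric spanners [6]. What we add is a program that fits the unknown noise levels together with the tensor, and a reduction that preserves fast rates under adversarial topic order.

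## 3 Sum-of-Squares Method for Topic Model

This section introduces the batch problem and the method we use to solve it.

Throughout, $K\ge1$ and $L\ge2$ are fixed, and $n,d\ge2$. Constants $C$ may depend on $K$ and $L$. The notation $\tilde O$ hides a factor $C\log^C(nd)$, and polynomial time means time $(nd)^C$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $(nd)^{-C_0}$, where $C_0$ can be made any constant by adjusting the other constants. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the entrywise $\ell_2$ and $\ell_1$ norms, and $\circ$ for the entrywise product.

A topic is a distribution $u_c$ on $[d]$, and a document of topic $c$ is a draw $x=(x^{(1)},\dots,x^{(L)})$ from $u_c^{\otimes L}$. Let $\mathcal M$ be the set of all mixtures $\sum_{c=1}^K\omega_cu_c^{\otimes L}$.

Consider a batch of independent documents, $\nu_c$ of them of topic $c$, where $|\nu|=\sum_c\nu_c\le n$. Its *count tensor* $N$ records how often each $x\in[d]^L$ occurs, and has mean
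$$\Lambda_\nu=\sum_{c=1}^K\nu_c\,u_c^{\otimes L}.$$
If each $\nu_c$ is replaced by an independent $\mathrm{Poisson}(\nu_c)$ variable, the entries of $N$ become independent Poisson variables with the same means. The $K$ Poisson variables equal $\nu$ with probability at least $(e\sqrt n)^{-K}$. It therefore suffices to prove high-probability statements in this *Poisson model*.

We measure an error tensor $e$ by
$$\mathrm{err}_\Lambda(e)=\sum_x\min\{|e(x)|,\ e(x)^2/\Lambda(x)\},$$
where the term is $|e(x)|$ if $\Lambda(x)=0$. When $\Lambda+e\ge0$, this is the squared Hellinger distance between $\Lambda+e$ and $\Lambda$ up to constant factors. It is monotone in each $|e(x)|$, and
$$\mathrm{err}_\Lambda(e)\le\|e\|_1,\qquad \mathrm{err}_\Lambda(e+e')\le4\,\mathrm{err}_\Lambda(e)+4\,\mathrm{err}_\Lambda(e'),\qquad \mathrm{err}_\Lambda\le2\,\mathrm{err}_{\Lambda'}\ \text{ if }\Lambda'\le2\Lambda.\tag{1}$$

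Now consider a system of polynomial constraints $f_j=0$ and $g_j\ge0$. A *level-$k$ certificate* for $f\ge0$ writes $f$ as a sum of terms $s^2g_{j_1}\cdots g_{j_m}$ and $hf_j$, where $0\le m\le k$ and the polynomials $s,h$ have degree at most $k$. We write $\vdash f\le g$ if $g-f$ has a certificate whose level is bounded in terms of $K$ and $L$. Certified nonnegative polynomials can be added, and a bounded number of them can be multiplied.

A *level-$k$ pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ with $\tilde{\mathbb E}1=1$ that is nonnegative on all polynomials with a level-$k$ certificate. It satisfies the Cauchy–Schwarz inequality. If the system has a solution, then a pseudo-expectation exists. For constant $k$ and constraints of bounded degree, it is found by a semidefinite program of polynomial size. All variables and certificate coefficients below are bounded by $(nd)^C$, so exponentially small numerical errors are harmless, and we ignore them.

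We use the following form of **Schmüdgen's theorem** [26]. If $F=\{t\in\mathbb R^m:g_1(t),\dots,g_l(t)\ge0\}$ is compact and the polynomial $f$ is positive on $F$, then $f=\sum_{J\subseteq[l]}s_J\prod_{j\in J}g_j$ for some sums of squares $s_J$.

## 4 Online Learning under Log Loss

The topics $u_1,\dots,u_K$ are fixed and unknown, and the horizon $n$ is known. At time $t$, the learner announces a distribution $q_t$ on $[d]^L$. An adversary who has seen $q_t$ and the entire past selects a topic $c_t$. The learner observes a document $x_t\sim u_{c_t}^{\otimes L}$ but never observes $c_t$. This includes topic priors that change arbitrarily over time. The regret is
$$R(n)=\mathbb E\Big[\sup_{P\in\mathcal M}\sum_{t=1}^n\log\frac{P(x_t)}{q_t(x_t)}\Big].$$
The comparator is thus the global maximum of the likelihood of the realized stream.

If the documents are i.i.d. from some $P\in\mathcal M$, convexity gives, for every $m\le n$,
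$$\mathbb E\,\mathrm{KL}\Big(P\,\Big\|\,\frac1m\sum_{t\le m}q_t\Big)\le\frac1m\sum_{t\le m}\mathbb E\,\mathrm{KL}(P\|q_t)\le\frac{R(n)}m.\tag{2}$$

Without a limit on computation, the problem is easy. Round the topics and weights up to multiples of $1/((L+1)n\max\{d,K\})$ and renormalize. This gives a set $\mathcal N\subset\mathcal M$ such that
$$\log|\mathcal N|=\tilde O(d),\qquad\text{and each }P\in\mathcal M\text{ satisfies }P\le e^{1/n}P'\text{ for some }P'\in\mathcal N.\tag{3}$$
The Bayes mixture over $\mathcal N$ has regret $\tilde O(d)$. For $n\ge d$ this is optimal up to logarithms, by (2) with $m=d$, because estimating even one topic from $d$ documents leaves constant KL error.

## 5 Algorithm `FitAndShare`

The algorithm fits a count tensor on each dyadic time interval and tracks the best linear combination of past fits. If $n<d$, it simply predicts uniformly. Otherwise it uses the spectral estimator when $n\le d^{L-1}$ and the sum-of-squares estimator when $n>d^{L-1}$.

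**Spectral estimator.** Assign each document of the batch to one of three parts, independently and uniformly.

1. Let $w(y)$ be $n/d$ plus the number of documents in the first part that begin with word $y$. Put $\Omega=\mathrm{diag}(w)^{-1/2}$.
2. Let $N_2$ be the $d\times d$ count matrix of the first two words in the second part. Let $U$ be the span of the top $\min\{K,d\}$ left singular vectors of $\Omega N_2\Omega$, and put $V=\Omega^{-1}U$.
3. By linear programming, find a projection $\Pi$ of $\mathbb R^d$ onto $V$ with the smallest $\ell_1\to\ell_1$ norm.
4. Let $N_3$ be the count tensor of the third part. Return $\hat\Lambda=3TN_3$, where
$$T=\Pi^{\otimes L}+\sum_{l=1}^L\Pi^{\otimes(l-1)}\otimes(I-\Pi)\otimes\Pi^{\otimes(L-l)}.$$

**Sum-of-squares estimator.** Put
$$a=d^{\lfloor L/2\rfloor},\qquad b=d^L/a^2\in\{1,d\},\qquad D=a\sqrt b=d^{L/2}.$$
Then $a,b\le D$. By grouping positions, we view a tensor $E$ on $[d]^L$ as a $b\times a\times a$ array with slices $E_1,\dots,E_b$. Define the $a^2\times a^2$ matrix
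$$A(E)_{(j,j'),(k,k')}=\mathbf 1\{(j,k)\ne(j',k')\}\sum_{i=1}^bE_i(j,k)E_i(j',k').$$
We call $E$ *$\beta$-quiet* if $\|A(E)\|\le\beta$ and $\sum_iE_i(j,k)^2\le\beta$ for all $j,k$.

The noise in $N$ has a different variance in each entry, so the program also labels words by their scale under each topic. Let $\eta=1/(KDn^L)$. The *scales* are $0$ and the numbers $2^m\eta\le n$ for integers $m\ge0$. A *label* $p$ is a $K$-tuple of scales, and a *box* $B=(p_1,\dots,p_L)$ is an $L$-tuple of labels. There are $\tilde O(1)$ boxes. Put
$$\lambda_B=\frac1D+\sum_{c=1}^K\prod_{l=1}^Lp_l(c),\qquad\beta_B=\kappa D\lambda_B,\qquad\kappa=C\log^5(nd).$$

The variables are vectors $v_{c,l},z_{l,p}\in\mathbb R^d$ and $a^2\times a^2$ matrices $Y_B$, with entries bounded by $(nd)^C$. Write
$$M=\sum_cv_{c,1}\otimes\cdots\otimes v_{c,L},\qquad z_B=z_{1,p_1}\otimes\cdots\otimes z_{L,p_L}.$$
The constraints are as follows.

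- **(S1)** $z_{l,p}(y)^2=z_{l,p}(y)$ and $\sum_pz_{l,p}(y)=1$.
- **(S2)** $\sum_B\lambda_Bz_B(x)\le M(x)+1/D$ for every $x$.
- **(S3)** For every box $B$, the residual $E=z_B\circ(N-M)$ is $\beta_B$-quiet. The norm bound is encoded as $\beta_B^2I-A(E)A(E)^\top=Y_BY_B^\top$.

The estimator finds a pseudo-expectation of a sufficiently large constant level and returns $\hat\Lambda=\tilde{\mathbb E}M$. It returns $0$ if none exists.

**Online prediction.** A dyadic interval is a set $\{j2^i+1,\dots,(j+1)2^i\}\subseteq[n]$. An *expert* $\xi$ is a list of at most $K$ pairs $(I_k,\alpha_k)$, where $I_k$ is a dyadic interval and $\alpha_k\in[-2,2]$ is a multiple of $1/n$. The set $\Xi$ of experts has size $n^{O(K)}$.

Until all of its intervals have ended, the prediction $Q_{\xi,t}$ of an expert is uniform. Afterwards it is $\Gamma_\xi/\|\Gamma_\xi\|_1$, where, entrywise,
$$\Gamma_\xi=d^{-L}+\mathrm{clip}_{[0,n]}\Big(\sum_k\alpha_k\hat\Lambda_{I_k}\Big).$$
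The initial weights $\mu_1$ are uniform on $\Xi$.

> **Algorithm 1:** `FitAndShare` at time $t$
> 1. Announce $q_t=\sum_\xi\mu_t(\xi)Q_{\xi,t}$ and observe $x_t$.
> 2. Set $\mu_{t+1}(\xi)=(1-\frac1n)\,\mu_t(\xi)Q_{\xi,t}(x_t)/q_t(x_t)+\frac1{n|\Xi|}$.
> 3. For each dyadic interval $I$ that ends at $t$, compute $\hat\Lambda_I$ from the documents in $I$.

All steps take polynomial time.

## 6 Analysis

Sections 6.1 and 6.2 bound the errors of the two estimators on a batch with fixed topic counts $\nu$. There we write $\Lambda=\Lambda_\nu$ and work in the Poisson model. Section 6.3 derives the regret bound, and Section 6.4 contains the supporting lemmas.

### 6.1 Spectral Estimator in Batch Setting

Pairs of words determine the span of the topics only up to the square root of the desired accuracy. The correction in $T$ makes the final error quadratic in the error of the span.

**Theorem 1.** *If $n\ge d$, the spectral estimator satisfies $\|\hat\Lambda-\Lambda\|_1=\tilde O(\sqrt{dn})$ w.h.p.*

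*Proof.* Let $\pi=\sum_c\nu_cu_c$, so that $\|\pi\|_1\le n$. Since $w\ge1$, Poisson tail bounds give w.h.p. that $\pi(y)+1=\tilde O(w(y))$ for all $y$ and that $\|w\|_1=\tilde O(n)$. We condition on such a $w$.

The matrix $\Omega(N_2-\mathbb EN_2)\Omega$ has independent entries. Because $w\ge n/d$, the variances in each row and column sum to $\tilde O(d/n)$. For $q=C\log(nd)$, each entry has $L^q$ norm $\tilde O(\sqrt{d/n})$. By Lemma 1, w.h.p. the matrix has norm at most some $\varepsilon=\tilde O(\sqrt{d/n})$.

Let $J$ be the orthogonal projection onto $U^\perp$. The matrix $\mathbb EN_2=\frac13\sum_c\nu_cu_cu_c^\top$ has rank at most $K$, so Weyl's inequality gives $\|J\Omega N_2\Omega\|\le\varepsilon$. Hence $\|J\Omega(\mathbb EN_2)\Omega J\|\le2\varepsilon$. The summands of $\mathbb EN_2$ are positive semidefinite, so $\nu_c\|J\Omega u_c\|_2^2\le6\varepsilon$ for each $c$. Since $u_c-\Omega^{-1}J\Omega u_c\in V$, Cauchy–Schwarz yields
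$$\nu_c\,\mathrm{dist}_{\ell_1}(u_c,V)^2\le6\varepsilon\|w\|_1=\tilde O(\sqrt{dn}).\tag{4}$$

By Auerbach's lemma, $(V,\|\cdot\|_1)$ has a basis of unit vectors $e_k$ whose coordinate functionals have norm one. Extending these functionals to $\mathbb R^d$ gives a projection of norm at most $K$, so $\|\Pi\|_{1\to1}\le K$. Consequently,
$$\Pi=\sum_ke_kf_k^\top\ \text{ with }\|f_k\|_\infty\le K,\qquad\|(I-\Pi)u_c\|_1\le(K+1)\,\mathrm{dist}_{\ell_1}(u_c,V).$$

To bound the bias, expand $u_c^{\otimes L}=(\Pi u_c+(I-\Pi)u_c)^{\otimes L}$. The terms missing from $Tu_c^{\otimes L}$ have at least two factors $(I-\Pi)u_c$, and every factor has $\ell_1$ norm at most $K+1$. So (4) gives $\|\Lambda-T\Lambda\|_1=\tilde O(\sqrt{dn})$.

To bound the noise, let $E=N_3-\Lambda/3$, which is independent of $\Pi$. Each term of $T$ applies $\Pi$ in all positions but one, and an operator of norm at most $K+1$ in the remaining position. By symmetry it suffices to bound
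$$\|(I\otimes\Pi^{\otimes(L-1)})E\|_1\le\sum_{k_2,\dots,k_L}\ \sum_{y\in[d]}\big|\langle E(y,\cdot),f_{k_2}\otimes\cdots\otimes f_{k_L}\rangle\big|.$$
Each inner product is a sum, with bounded weights, of centered Poisson variables whose parameters total at most $\pi(y)$. By Bernstein's inequality it is $\tilde O(\sqrt{\pi(y)}+1)$ w.h.p. Summing over $y$ gives $\tilde O(\sqrt{dn}+d)$. ∎

For $n$ i.i.d. documents from $P\in\mathcal M$, we have $\|\Lambda_\nu/n-P\|_1\le\|\nu/n-\omega\|_1=\tilde O(n^{-1/2})$ w.h.p. The normalized positive part of $\hat\Lambda$ therefore has total variation error $\tilde O(\sqrt{d/n})$. Up to logarithms, this is the minimax rate already for one topic.

### 6.2 Sum-of-Squares Estimator in Batch Setting

The true labels need not be identifiable, and the proof does not try to recover them. Instead, we compare a solution of the program with the truth on the intersection of one box from each.

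**Theorem 2.** *The sum-of-squares estimator satisfies $\mathrm{err}_\Lambda(\hat\Lambda-\Lambda)=\tilde O(d^{L/2})$ w.h.p.*

*Proof.* **Feasibility.** Let $v^*_{c,l}=\nu_c^{1/L}u_c$. Give word $y$ in position $l$ the label obtained by rounding each $v^*_{c,l}(y)$ down to a scale, and let $z^*$ be the indicators of these labels. Write $\lambda^*(x)=\lambda_B$ for the unique box with $z_B^*(x)=1$.

Rounding loses at most a factor of two on values of at least $\eta$. The terms of $\Lambda(x)$ that have a factor below $\eta$ total at most $K\eta n^{L-1}\le1/D$. Hence
$$\lambda^*(x)-1/D\le\Lambda(x)\le2^L\lambda^*(x).\tag{5}$$
So $(v^*,z^*)$ satisfies (S1) and (S2). By (5) and Lemma 2, w.h.p. the tensor $z_B^*\circ(N-\Lambda)$ is $\beta_B$-quiet for every $B$, which gives (S3). We assume this event from now on.

**One pair of boxes.** Fix boxes $B$ and $B'$, and put
$$E=z_B\circ(N-M),\qquad E^*=z^*_{B'}\circ(N-\Lambda),\qquad\zeta=z_B\circ z^*_{B'},\qquad X=\zeta\circ(M-\Lambda).$$
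Starred quantities are constants, and the others are polynomials in the variables. With $\beta=\beta_B+\beta_{B'}$, we claim that
$$\vdash\ \|X\|_F^2\le C\beta.\tag{6}$$

Define the matrices
$$G=\big(\langle X_i,X_{i'}\rangle\big)_{i,i'\in[b]},\qquad W=\sum_iX_i\otimes X_i,\qquad Z=(A(E)+A(E^*))^\top W,$$
where $\otimes$ is the Kronecker product. Then $\mathrm{tr}\,G=\|X\|_F^2$ and $\|W\|_F^2=\|G\|_F^2$ identically.

In the three-way view, $\zeta$ is a product $\zeta_1\otimes\zeta_2\otimes\zeta_3$. At every real assignment of the variables, $X$ is therefore a sum of $2K$ rank-one tensors. It follows that $G$, $W$ and $Z$ always have rank at most $4K^2$.

Modulo (S1), the entries of $\zeta_1,\zeta_2,\zeta_3$ are idempotent and $X=\zeta\circ(E^*-E)$. Thus $\langle X_i,X_{i'}\rangle=\zeta_1(i)\langle E_i^*-E_i,X_{i'}\rangle$ modulo (S1), and
$$\vdash\ \|G\|_F^2\le2\sum_{i,i'}\langle E_i,X_{i'}\rangle^2+2\sum_{i,i'}\langle E_i^*,X_{i'}\rangle^2.$$
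Expanding the squares gives the identity
$$\sum_{i,i'}\langle E_i,X_{i'}\rangle^2=\langle A(E),W\rangle+\sum_{j,k}\Big(\sum_iE_i(j,k)^2\Big)\Big(\sum_{i'}X_{i'}(j,k)^2\Big).$$
By (S3), the last sum is certifiably at most $\beta_B\,\mathrm{tr}\,G$. The same holds for $E^*$ with $\beta_{B'}$. Therefore
$$\vdash\ \|G\|_F^2\le2\,\mathrm{tr}\,Z+2\beta\,\mathrm{tr}\,G.\tag{7}$$

Modulo (S3), we also have $\beta_B^2\|W\|_F^2-\|A(E)^\top W\|_F^2=\|Y_B^\top W\|_F^2$. The analogous identity holds for $E^*$, with a constant matrix in place of $Y_B$. Hence
$$\vdash\ \|Z\|_F^2\le2\beta^2\|G\|_F^2.\tag{8}$$
Lemma 3 turns (7) and (8) into (6).

**All pairs of boxes.** Recall that $\beta=\kappa D(\lambda_B+\lambda_{B'})$. Apply $\tilde{\mathbb E}$ to (6), divide by $\lambda_B+\lambda_{B'}$, and sum over the $\tilde O(1)$ pairs. We obtain $\sum_xS(x)=\tilde O(D)$, where
$$S(x)=\sum_B\frac{\tilde{\mathbb E}\big[z_B(x)^2(M(x)-\Lambda(x))^2\big]}{\lambda_B+\lambda^*(x)}.$$

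Let $e=\hat\Lambda-\Lambda$. By (S1), $e(x)=\sum_B\tilde{\mathbb E}[z_B(x)^2(M(x)-\Lambda(x))]$. Cauchy–Schwarz, followed by (S2) and (5), gives
$$e(x)^2\le S(x)\sum_B(\lambda_B+\lambda^*(x))\,\tilde{\mathbb E}z_B(x)\le S(x)\big(2\Lambda(x)+|e(x)|+2/D\big).$$
If $|e(x)|>1/D$, the last factor is at most $5\max\{\Lambda(x),|e(x)|\}$. So each $x$ contributes at most $5S(x)+1/D$ to $\mathrm{err}_\Lambda(e)$. There are $D^2$ documents $x$, and the theorem follows. ∎

### 6.3 `FitAndShare` in Adversarial Setting

When topic frequencies change, a good fit to the past need not predict the future. However, topic counts lie in a $K$-dimensional space. We show that nearly every interval has counts that are a bounded combination of comparable earlier counts.

**Theorem 3.** *For all topics and every adaptive adversary, `FitAndShare` has regret*
$$R(n)=\tilde O\big(\min\{n,\ \sqrt{dn},\ d^{L/2}\}\big).$$

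*Proof.* For $n<d$, the regret is at most $nL\log d$. So let $n\ge d$ and put $\Delta=\min\{\sqrt{dn},d^{L/2}\}$, which lies in $[d,n]$. Every expert assigns probability at least $e^{-h}$ to every document, where $h=\log(d^L(nd^L+1))$. For an interval $I$, let $\nu(I)$ be its topic counts, and put $\Lambda_I=\Lambda_{\nu(I)}$ and $P_I=\Lambda_I/|I|$.

**Concentration.** We may generate an independent stack of i.i.d. documents for each topic in advance, and let $x_t$ be the next unread document in stack $c_t$. We claim that w.h.p. the following hold for every dyadic interval $I$, with first time $s$, every $P'\in\mathcal N$ and every expert $\xi$:
$$\mathrm{err}_{\Lambda_I}(\hat\Lambda_I-\Lambda_I)=\tilde O(\Delta),\tag{9}$$
$$\sum_{t\in I}\log\frac{P'(x_t)}{P_I(x_t)}\le\tilde O(d),\qquad\sum_{t\in I}\log\frac{P_I(x_t)}{Q_{\xi,s}(x_t)}\le2e|I|\,\mathrm{KL}(P_I\|Q_{\xi,s})+\tilde O(1).\tag{10}$$

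For (9), the documents of $I$ form one contiguous range in each stack. There are at most $(n+1)^{2K}$ choices of ranges, and the estimator uses fresh randomness. Theorems 1 and 2 apply to each fixed choice, and a union bound gives (9).

For (10), condition on the history before time $s$. The unread documents are still independent, and $Q_{\xi,s}$ is fixed. For each of the at most $(n+1)^K$ possible values $\nu$ of $\nu(I)$, apply Lemma 4 to the next $\nu_c$ documents of each stack $c$. A union bound over $I$, $\nu$, $P'$ and $\xi$, together with (3), gives (10).

**Partition of time.** The *profile* of $I$ is $(\lfloor\log_2\nu_c(I)\rfloor)_{c\le K}$, with $\log 0=-\infty$. Call a dyadic interval $I$ *good* if
$$\nu(I)=\sum_k\alpha_k\,\nu(I_k),\qquad|\alpha_k|\le2,$$
for at most $K$ earlier dyadic intervals $I_k$ of the same length and profile. Otherwise call it *bad*.

Fix a length and a profile. Scan their bad intervals in order, keeping a list of linearly independent count vectors. If the next vector is outside the span of the list, append it. Otherwise one of its coefficients exceeds $2$ in absolute value. Exchanging it with the corresponding list element then more than doubles the volume spanned by the list.

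The volume of $r$ independent integer vectors of norm at most $n$ lies in $[1,n^r]$. So the scan meets at most $K(1+K\log_2n)$ bad intervals. There are $\tilde O(1)$ lengths and profiles, and hence $\tilde O(1)$ bad intervals in total.

Write $[n]$ as a disjoint union of $O(\log n)$ dyadic intervals, and repeatedly halve any bad interval of length greater than one. This gives a partition into $\tilde O(1)$ pieces, each good or a singleton.

**Loss on one piece.** On a singleton, choose the expert with the empty list. It is uniform and loses $L\log d$.

On a good piece $I$, we have $\Lambda_I=\sum_k\alpha_k\Lambda_{I_k}$, and the common profile gives $\Lambda_{I_k}\le2\Lambda_I$. Choose the expert $\xi$ with these intervals and with the coefficients rounded to multiples of $1/n$. Its prediction is a fixed distribution $Q_I$ throughout $I$.

Rounding changes $\sum_k\alpha_k\Lambda_{I_k}$ by at most $K$ in $\ell_1$. Clipping does not increase the error of any entry, and the floor $d^{-L}$ adds mass one. So (1) and (9) give $\mathrm{err}_{\Lambda_I}(\Gamma_\xi-\Lambda_I)=\tilde O(\Delta)$. By Lemma 5, $|I|\,\mathrm{KL}(P_I\|Q_I)=\tilde O(\Delta)$. Adding the two bounds in (10), we get
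$$\sum_{t\in I}\log\frac{P'(x_t)}{Q_I(x_t)}\le\tilde O(\Delta)\qquad\text{for all }P'\in\mathcal N.$$

**Total loss.** Algorithm 1 is a Bayes mixture over sequences of experts. Its prior gives a sequence with $m$ constant pieces mass at least $e^{-1}(n|\Xi|)^{-m}$. So its loss exceeds that of our chosen sequence by at most $\tilde O(1)$. Summing over the pieces and using (3) bounds the realized regret by $\tilde O(\Delta)$. The failure event has probability at most $1/n$, and on it the realized regret is at most $nh$. ∎

For $L=2$ the regret is $\tilde O(d)$, so efficiency costs only logarithmic factors.

The proof of the bound $\tilde O(d^{L/2})$ never uses that all positions share one word distribution. The bound therefore also holds for mixtures of $K$ arbitrary product distributions, against the best such mixture. Treating each of the $K^L$ assignments of hidden states to positions as a component, it covers length-$L$ documents from latent Dirichlet allocation and from hidden Markov models.

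### 6.4 Technical Lemmas

We write $|||Y|||_q=(\mathbb E\|Y\|^q)^{1/q}$. By Bernstein's inequality, a centered Poisson variable with parameter at most $\lambda$ has $L^q$ norm at most $Cq\sqrt{\lambda+1}$. The first lemma is Theorem A.1 of [10] after symmetrization and Hermitian dilation.

**Lemma 1.** *Let $Y_1,\dots,Y_m$ be independent centered $p_1\times p_2$ random matrices. Let $s^2$ be the larger of $\|\sum_i\mathbb EY_iY_i^\top\|$ and $\|\sum_i\mathbb EY_i^\top Y_i\|$. For $q\ge2\log(3m(p_1+p_2))$,*
$$\Big|\Big|\Big|\sum_iY_i\Big|\Big|\Big|_q\le C\big(\sqrt q\,s+q\max_i|||Y_i|||_q\big).$$

With $q=C\log(nd)$, Markov's inequality turns this into a bound that holds w.h.p.

**Lemma 2.** *Let $E$ be a $b\times a\times a$ tensor of independent centered Poisson variables with parameters at most $\lambda$, where $\lambda D\ge1$. Then w.h.p. $E$ is $C\lambda D\log^5(nd)$-quiet.*

*Proof.* Let $q=C\log(nd)$, and apply Lemma 1 to a slice, viewed as the sum of its entries. Since $a\le D$ and $\lambda+1\le2\lambda D$, we get
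$$|||E_i|||_{2q}\le Cq^2\sqrt{\lambda D}.$$
Since $b\le D$, the same bound holds for each vector $(E_i(j,k))_{i\le b}$. This gives the required bound on $\sum_iE_i(j,k)^2$.

Next, write $A(E)=\sum_iS_i$. Here $S_i$ is $E_i\otimes E_i$ with the submatrix on rows $(j,j)$ and columns $(k,k)$ set to zero. Hence $\|S_i\|\le2\|E_i\|^2$ and $|||S_i|||_q\le Cq^4\lambda D$. The $S_i$ are independent. They are centered because each remaining entry is a product of two distinct entries of $E_i$.

The entry of $\mathbb ES_iS_i^\top$ in row $(j,j')$ and column $(m,m')$ is a sum of terms
$$\mathbb E\big[E_i(j,k)E_i(j',k')E_i(m,k)E_i(m',k')\big],\qquad(j,k)\ne(j',k'),\quad(m,k)\ne(m',k').$$
Such a term vanishes unless $(m,m')=(j,j')$, or $k=k'$ and $(m,m')=(j',j)$. In these cases it lies in $[0,\lambda^2]$. So every row sum is at most $2\lambda^2a^2$, and the same holds for $\mathbb ES_i^\top S_i$. Lemma 1 with $s^2\le2\lambda^2D^2$ gives $|||A(E)|||_q\le Cq^5\lambda D$. ∎

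**Lemma 3.** *Let $G$ be a symmetric matrix and $Z$ a square matrix, with entries that are polynomials of bounded degree. Suppose that both have rank at most a constant $r$ at every real assignment. If (7) and (8) hold for some $\beta>0$, then $\vdash\mathrm{tr}\,G\le C\beta$. Neither $C$ nor the level depends on $\beta$ or on the sizes of the matrices.*

*Proof.* Dividing $G$ by $\beta$ and $Z$ by $\beta^2$, we may assume that $\beta=1$. Put $s_k=\mathrm{tr}\,G^k$ and $t_k=\mathrm{tr}\,Z^k$ for $1\le k\le r+1$, and put $t_0=\|Z\|_F^2$. Note that $s_2=\|G\|_F^2$.

By Newton's identities, $(r+1)!$ times the elementary symmetric function of degree $r+1$ is a polynomial $\Phi(p_1,\dots,p_{r+1})$ in the power sums. If $p_k$ is given weight $k$, then every monomial of $\Phi$ has weight $r+1$, and $p_1^{r+1}$ has coefficient one. The following relations all have certificates:
$$\begin{gathered}0\le s_2\le2t_1+2s_1,\qquad0\le t_0\le2s_2,\\ s_k^2\le s_2^k,\qquad t_k^2\le t_0^k\qquad(2\le k\le r+1),\\ \Phi(s_1,\dots,s_{r+1})=\Phi(t_1,\dots,t_{r+1})=0.\end{gathered}\tag{11}$$
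The first line is (7) and (8). The second follows from $\langle U,V\rangle^2\le\|U\|_F^2\|V\|_F^2$ and $\|UV\|_F^2\le\|U\|_F^2\|V\|_F^2$, which Lagrange's identity certifies. The third is a polynomial identity, because both matrices always have at most $r$ nonzero eigenvalues.

Now regard (11) as defining a closed set $F\subset\mathbb R^{2r+3}$, which depends only on $r$. If $\Phi(p)=0$ and $|p_k|\le\tau^k$ for $k\ge2$, then
$$|p_1|^{r+1}\le C\max_{0\le m<r}|p_1|^m\tau^{r+1-m},$$
and so $|p_1|\le C\tau$. On $F$ this gives $|s_1|,|t_1|\le C\sqrt{s_2}$. The first line of (11) then bounds $s_2$, and hence every coordinate. So $F$ is compact.

Choose $C>\max_Fs_1$. Schmüdgen's theorem gives a fixed certificate for $C-s_1\ge0$ in terms of (11). Substituting the certificates of (11) into it proves the lemma. ∎

**Lemma 4.** *Let $x_1,\dots,x_m$ be independent documents with topic counts $\nu$, let $P=\Lambda_\nu/m$, and let $Q$ be a fixed distribution. With probability at least $1-\delta$,*
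$$\sum_t\log\frac{Q(x_t)}{P(x_t)}\le\log\frac1\delta.$$
*If $Q\ge e^{-h}$ everywhere and $h\ge1$, then with probability at least $1-\delta$,*
$$\sum_t\log\frac{P(x_t)}{Q(x_t)}\le2em\,\mathrm{KL}(P\|Q)+h\log\frac1\delta.$$

*Proof.* For $F\ge0$, the AM–GM inequality gives $\mathbb E\prod_tF(x_t)\le(\mathbb E_PF)^m$. Markov's inequality with $F=Q/P$ proves the first claim.

For the second, take $F=(P/Q)^{1/h}$. For $0\le y\le e^h$,
$$y^{1+1/h}-1-(1+\tfrac1h)(y-1)\le\tfrac{2e}h\,(y\log y-y+1).$$
Indeed, both sides and their derivatives vanish at $y=1$, and their second derivatives satisfy the same inequality. Averaging over $Q$ with $y=P/Q$ gives $\mathbb E_PF\le1+\frac{2e}h\mathrm{KL}(P\|Q)$. Now apply Markov's inequality again. ∎

**Lemma 5.** *Let $\Lambda\ge0$ have total mass $m\in[1,n]$, and let $\Gamma\ge d^{-L}$ entrywise. Then*
$$m\,\mathrm{KL}\big(\Lambda/m\,\big\|\,\Gamma/\|\Gamma\|_1\big)\le C\log(nd)\,\mathrm{err}_\Lambda(\Gamma-\Lambda).$$

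*Proof.* Since $\log y\le y-1$, the left side is at most $\sum_x[\Lambda\log(\Lambda/\Gamma)-\Lambda+\Gamma](x)$. Fix an entry and let $e=\Gamma-\Lambda$ there. If $|e|\le\Lambda/2$, the term is at most $e^2/\Gamma\le2e^2/\Lambda$. If $e>\Lambda/2$, it is at most $e$. If $e<-\Lambda/2$, it is at most $2|e|\log(nd^L)$. In the last two cases, $|e|\le2\min\{|e|,e^2/\Lambda\}$. ∎

## 7 Lower Bounds

In this section $L\ge3$, $K\ge2^{L-1}+L$, and the topics are i.i.d. We write $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, which is at most $\mathrm{KL}(P\|Q)$.

An *equation* on $Ld_0$ variables is a uniformly random set of $L$ variables together with a sign. In the *random* case, the sign is uniform. In the *planted* case, there is a uniformly random secret $\sigma\in\{\pm1\}^{Ld_0}$, and the sign agrees with the product of $\sigma$ over the set with probability $(1+\theta)/2$. Equations are independent given $\sigma$.

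**Planted XOR hypothesis.** *There is a constant $\theta\in(0,1)$ such that, for every $\epsilon>0$, no randomized polynomial-time algorithm distinguishes $d_0^{L/2-\epsilon}$ planted equations from random ones with advantage $1/2$ for all large $d_0$.*

This is the standard assumption on sparse parities with noise, which goes back to [1]. It is supported by statistical query and sum-of-squares lower bounds [15, 22].

### 7.1 Hard Topic Models

Divide the variables into $L$ blocks of size $d_0$. The words are the $d=2Ld_0$ literals, and $\sigma(y)\in\{\pm1\}$ is the value of literal $y$. Let $G_j$ be the set of literals of block $j$. For $0<\rho\le1/2$, the model $P_\sigma$ has two kinds of topics.

- There are $L$ *masking topics*, each of weight $(1-\rho)/L$. The $j$th is uniform on the words outside $G_j$.
- There are $2^{L-1}$ *faint topics*, each of weight $\rho/2^{L-1}$. They are indexed by the vectors $s\in\{\pm1\}^L$ with $\prod_js_j=1$, and
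$$u_s(y)=\big(1+\theta^{1/L}s_j\sigma(y)\big)/d\qquad\text{for }y\in G_j.$$

Let $P_0$ be the model in which every faint topic is replaced by the uniform distribution.

Call a document *rainbow* if it has one word from each group $G_j$. The set $\mathcal R$ of rainbow documents has size $\phi d^L$, where $\phi=L!/L^L$. The masking topics never produce a rainbow document, and any $L-1$ coordinates of $s$ are independent uniform signs. Therefore
$$P_0(x)=\rho d^{-L},\qquad P_\sigma(x)=P_0(x)\Big(1+\theta\prod_l\sigma(x^{(l)})\Big)\qquad(x\in\mathcal R).\tag{12}$$
Every other document misses some group, so
$$P_0(x)\ge\frac{d^{-L}}{2L},\qquad|P_\sigma(x)-P_0(x)|\le2^L\rho\,d^{-L}\qquad(x\notin\mathcal R).\tag{13}$$

The secret is thus worth order $\rho$ per document in log loss. The documents outside $\mathcal R$, which contain the useful word pairs, carry only order $\rho^2$ of information about it.

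### 7.2 Polynomial-Time Learners

**Theorem 4.** *Assume the planted XOR hypothesis. Fix $\gamma>0$ and $\epsilon\in(0,1)$, and let $n=\lceil d^\gamma\rceil$. There is $c>0$ with the following properties.*

1. *If $\gamma<L$, no polynomial-time estimator $\hat Q$ based on $n$ i.i.d. documents satisfies $\mathbb EH^2(P,\hat Q)\le c/\sqrt n$ for all $P\in\mathcal M$ and all large $d$.*
2. *No polynomial-time online learner satisfies $R(n)\le c\min\{\sqrt n,d^{L/2-\epsilon}\}$ for all i.i.d. instances and all large $d$.*

*Proof.* Suppose that an estimator as in the first claim exists. Put $\rho=c_0/\sqrt n$ with $c_0=1/(10\cdot2^L\sqrt L)$, and take $c=c_0\phi\theta^2/360$.

**Simulating documents.** An equation meets every block once with probability at least $\phi$. Discard the other equations. To convert a remaining equation into a document, attach uniformly random signs to its variables, subject to their product being the sign of the equation. Then order the resulting literals at random. By (12), the document has law $P_\sigma(\cdot\mid\mathcal R)$ in the planted case. In the random case it is uniform on $\mathcal R$.

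Draw $n$ documents from $P_0$, and replace each rainbow document by a freshly converted equation. Both $P_0$ and $P_\sigma$ give $\mathcal R$ mass $\rho\phi$. So in the planted case, the documents are i.i.d. from the law $P'_\sigma$ that equals $P_\sigma$ on $\mathcal R$ and $P_0$ elsewhere. By (13),
$$\mathrm{KL}(P_\sigma\|P'_\sigma)\le\sum_{x\notin\mathcal R}\frac{(P_\sigma(x)-P_0(x))^2}{P_0(x)}\le2L4^L\rho^2.$$
By Pinsker's inequality, the simulated sample is within total variation $0.1$ of a sample from $P_\sigma$, for every $\sigma$. Run the estimator on it. By Markov's inequality, in the planted case
$$H^2(P_\sigma,\hat Q)\le\rho\phi\theta^2/36\tag{14}$$
with probability at least $0.8$.

**Testing.** Compute $S=\{x\in\mathcal R:\hat Q(x)>P_0(x)\}$. Let $S_\sigma$ be the half of $\mathcal R$ on which $\prod_l\sigma(x^{(l)})=1$. By (12), each $x\in S\triangle S_\sigma$ contributes at least $P_0(x)\theta^2/9$ to $H^2(P_\sigma,\hat Q)$. So (14) implies $|S\triangle S_\sigma|\le|\mathcal R|/4$, and then
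$$P_\sigma(S\mid\mathcal R)-\frac{|S|}{|\mathcal R|}=\theta\Big(\frac12-\frac{|S\triangle S_\sigma|}{|\mathcal R|}\Big)\ge\frac\theta4.$$

Convert $O(\theta^{-2})$ more equations. Answer "planted" if the fraction that falls in $S$ exceeds $|S|/|\mathcal R|+\theta/8$. By Hoeffding's inequality, this happens with probability at most $0.01$ in the random case and at least $0.79$ in the planted case.

The test reads $O(\sqrt n)$ equations with probability at least $0.99$, and we answer "random" if it needs more. Since $\gamma<L$, this contradicts the hypothesis and proves the first claim.

For the second claim, let $m=\lceil d^{\min\{\gamma,L-2\epsilon\}}\rceil$. By (2), the average of the learner's first $m$ predictions would have expected squared Hellinger error at most $c/\sqrt m$. The first claim rules this out. ∎

The theorem applies to every polynomial-time method, including EM with any tuning and polynomially many restarts. For $L=3$ it needs only seven topics. If the hypothesis holds for all $L$, the theorem also excludes any efficient regret bound $C(K,L)\,d^{\,\alpha}n^\beta$ with $\beta<1/2$ and with $\alpha,\beta$ independent of $L$. To see this, take $n=d^{L-1}$ with $L$ large.

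### 7.3 Low-Degree Tests

The reduction needs $n\rho^2$ to be small. Against a restricted class of tests, the same models remain hard until $n\rho^2$ approaches $d$. A statistic has *degree $k$* if it is a sum of functions that each depend on at most $k$ documents. This includes all polynomials of degree $k$ in the count tensor. The calculation follows [8].

**Theorem 5.** *Fix $\epsilon>0$, and suppose that $\rho n\le d^{-\epsilon}\min\{\sqrt{dn},d^{L/2}\}$. Every statistic $f$ of $n$ documents with degree $k\le d^{\epsilon/L}$ satisfies*
$$\big|\mathbb E_\sigma\mathbb E_{P_\sigma^n}f-\mathbb E_{P_0^n}f\big|\le O(d^{-\epsilon/4})\sqrt{\mathrm{Var}_{P_0^n}f}.$$

*Proof.* Let $h_\sigma=P_\sigma/P_0-1$, and let $\Psi=\mathbb E_{P_0}[h_\sigma h_{\sigma'}]$ for independent secrets $\sigma,\sigma'$. Expand the likelihood ratio $\mathbb E_\sigma\prod_t(1+h_\sigma(x_t))$ over subsets of $[n]$. The terms are orthogonal, and those with more than $k$ documents are orthogonal to $f$. By Cauchy–Schwarz, it suffices to show that
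$$\sum_{m=1}^k\binom nm\mathbb E\Psi^m=O(d^{-\epsilon/2}).$$

Fix the groups $g_1,\dots,g_L$ of the words of $x$. Then $P_0(x)$ is constant, and
$$P_\sigma(x)-P_0(x)=\rho d^{-L}\sum_{\emptyset\ne T\subseteq[L]}\theta^{|T|/L}\,\mathbb E_s\Big[\prod_{l\in T}s_{g_l}\Big]\prod_{l\in T}\sigma(x^{(l)}).$$
Only sets with $|T|\ge2$ contribute. For rainbow documents, only $T=[L]$ does.

Let $\chi_j$ be the average of $\sigma\sigma'$ over block $j$, and let $\chi=\max_j|\chi_j|$. Multiply the expansions for $\sigma$ and $\sigma'$, and average over the words within their groups. Distinct sets $T,T'$ give zero, because literals come in opposite pairs. Equal sets give the factor $\prod_{l\in T}\chi_{g_l}$. Together with (12) and (13), this yields
$$|\Psi|\le C(\rho^2\chi^2+\rho\chi^L).$$

Each $\chi_j$ is an average of $d_0$ independent signs, so $\|\chi\|_{L^p}\le C\sqrt{p/d}$. For $m\le k$, it follows that
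$$n\|\Psi\|_{L^m}\le Cn\big(\rho^2k/d+\rho(k/d)^{L/2}\big)\le Cd^{-\epsilon/2}.$$
Summing the geometric series completes the proof. ∎

By (2), regret $o(\rho n)$ would give an estimator satisfying (14), and hence a successful test on $2n$ documents when $\rho n\to\infty$. Theorem 5 is therefore evidence that the bound of Theorem 3 is optimal at every polynomial horizon $n\ge d$. For $d<n<d^L$, we have not proved this for all polynomial-time learners.

## 8 Conclusions

We gave a polynomial-time online learner for single topic models whose log-loss regret is $\tilde O(\min\{\sqrt{dn},d^{L/2}\})$ for arbitrary topics in adversarial order. Under the planted XOR hypothesis, the exponent $L/2$ cannot be lowered. So from three words on, efficient algorithms attain the minimax rate in total variation but cannot attain it in likelihood.

Our results concern fixed $K$ and $L$. The exponents in the running time and in the logarithmic factors grow with both, and the algorithm is not intended for practical use. It remains open to obtain the same regret with polynomial dependence on $K$ and with the memory footprint of online EM, and to derive the $\sqrt{dn}$ lower bound by a reduction.
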